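\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When is warm non-Gaussian light classical to learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thermal noise is expected to make light behave like a classical field. Chen, Mele, Mele and Preskill confirmed this for the tomography of $n$-mode Gaussian states: at one thermal photon per mode, heterodyne detection is already as efficient as any entangled measurement, up to a constant factor. We ask how much noise is needed without the Gaussian promise. Call a state \emph{$\nu$-warm} if it is a mixture of displaced thermal states with $\nu\ge1$ thermal photons per mode.
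\begin{enumerate}
\item \emph{Warm light can be exponentially non-classical to learn.} For $\nu\le c\sqrt n$, there is a family of $\nu$-warm states that one joint measurement on \emph{two} copies identifies, while adaptive single-copy measurements need $e^{\Omega(n/\nu^2)}$ copies. For fixed $\nu$ and $k$, there is also an exponential gap between $(k+1)$-copy and $k$-copy measurements.
\item \emph{The general crossover is at $\nu\asymp\sqrt{n\log n}$.} Fix a small trace-distance error, and allow the single-copy learner four times that error. Up to constant factors, the largest advantage of entangled measurements on a family of $\nu$-warm states is then
\[
\exp\Theta\!\left(\frac n{\nu^2}+\frac{\sqrt{n\log n}}{\nu}\right).
\]
It is bounded if and only if $\nu=\Omega(\sqrt{n\log n})$. The upper bound uses only heterodyne detection.
\end{enumerate}
The hard families are built from random codes. All bounds concern copies, not running time.
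\end{abstract}

\section{Introduction}

A thermal fluctuation much larger than the vacuum fluctuation should hide the quantum nature of light~\cite{Gla63}. Chen, Mele, Mele and Preskill~\cite{CMMP26} turned this expectation into a statement about sample complexity. They call a family of states \emph{classical to learn} if it takes as many copies as the family of its Wigner distributions takes samples, and if non-entangled measurements attain this number. They prove that single-copy tomography of the $n$-mode Gaussian states with at least $\nu$ thermal photons per mode costs
\[
\Theta\!\left(n^2\eps^{-2}\min\{n,\,1+\nu^{-1}\}\right)
\]
copies, against $\Theta(n^2\eps^{-2})$ for entangled measurements. The advantage of entanglement is thus at most of order $n$, and it ends at $\nu\asymp1$.

The physical expectation makes no reference to Gaussian statistics. A classical signal with any distribution can be superposed on a thermal background, and heterodyne detection then raises the noise variance by a fraction of only about $1/(2\nu)$. This suggests that the theorem might extend to all such signals.
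\begin{center}
\emph{Does a constant number of thermal photons per mode make every family of states\\ classical to learn? If not, how many photons does it take?}
\end{center}
We show that a constant number fails by an exponential margin. At fixed accuracy, the number needed is $\Theta(\sqrt{n\log n})$.

\subsection{Background}

Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change. Phase space is $\C^n$ with the measure $\dd x=\dd^{2n}x/\pi^n$, and
\[
G_t(x):=t^{-n}e^{-|x|^2/t}
\]
is a probability density with $G_t*G_{t'}=G_{t+t'}$. Let $|x\rangle$ be a coherent state, $\hat D(\alpha)$ a displacement operator, and $\tau_\nu$ the one-mode thermal state with mean photon number $\nu$. Put
\[
\rho_\alpha:=\hat D(\alpha)\tau_\nu^{\otimes n}\hat D(\alpha)^\dagger=\int G_\nu(x-\alpha)\,|x\rangle\langle x|\,\dd x .
\]
A state is \emph{$\nu$-warm} if it equals $\int\rho_\alpha\,\mu(\dd\alpha)$ for some probability measure $\mu$. Its Glauber--Sudarshan $P$ function, its Wigner function and its heterodyne distribution are then, respectively,
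\begin{equation}\label{eq:PWQ}
\mu*G_\nu,\qquad \mu*G_{\nu+1/2},\qquad \mu*G_{\nu+1}.
\end{equation}
A Gaussian state is $\nu$-warm exactly when its covariance matrix obeys the promise $\Sigma\ge(\frac12+\nu)\I$ of~\cite{CMMP26}. Any state becomes $\nu$-warm after additive Gaussian noise of $\nu+1$ photons per mode, with $\mu$ its Husimi distribution. We assume $\nu\ge1$ throughout.

To learn a known family $\F$ to error $\eps$ is to output, for each $\rho\in\F$ and with probability at least $2/3$, a state $\hat\rho$ with $\frac12\|\hat\rho-\rho\|_1\le\eps$. We denote the least positive number of copies that suffices by
\begin{itemize}
\item $N_{\rm ent}(\F,\eps)$ for arbitrary joint measurements;
\item $N_k(\F,\eps)$ for adaptively chosen POVMs on at most $k$ fresh copies at a time, with only classical memory between rounds;
\item $N_{\rm het}(\F,\eps)$ for heterodyne detection of every copy.
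\end{itemize}
We write $N_{\rm cl}(\F,\eps)$ for the number of samples from the Wigner distribution of $\rho\in\F$ needed to learn that distribution to total variation distance $\eps$.

\subsection{Results}

Our first theorem shows that the warm regime of~\cite{CMMP26} does not extend to mixtures of warm Gaussian states.

\begin{theorem}[Exponential lower bound for warm states]\label{th:exp}
Let $\nu\ge1$, let $k\ge1$ be an integer, and let $n\ge Ck^2\nu^2\log(k+1)$. There is a finite family $\F$ of $\nu$-warm $n$-mode states, with pairwise trace distances at least $0.9$ and mean photon number at most $Ck^4\nu^5$ per mode, such that:
\begin{enumerate}
\item one joint measurement on $k+1$ copies identifies every member of $\F$ with probability at least $0.99$;
\item $N_k(\F,0.4)\ge\exp\!\big(cn/(k\nu)^2\big)$.
\end{enumerate}
\end{theorem}

For $k=1$ and any constant $\nu$, the gap is between two copies and $e^{\Omega(n)}$ copies. The states involved have positive $P$ functions and bounded energy per mode, and the lower bound covers non-Gaussian measurements.

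The second theorem limits every gap of this kind. Define
\[
A=A(n,\nu):=\frac n{\nu^2}+\frac{\sqrt{n\log n}}{\nu}.
\]

\begin{theorem}[Heterodyne upper bound for every warm family]\label{th:upper}
Let $n\ge2$, $\nu\ge1$ and $0<\eps\le1/4$. Every family $\F$ of $\nu$-warm $n$-mode states satisfies
\[
N_{\rm het}(\F,4\eps)\le \eps^{-C}e^{CA}\,N_{\rm ent}(\F,\eps).
\]
\end{theorem}

The family may be infinite and may have unbounded energy. Theorem~\ref{th:exp} shows that the first term of $A$ is needed. A different construction shows that the second term is needed too, with its logarithm. Let
\[
\mathsf R_\eps(n,\nu):=\sup_\F\frac{N_1(\F,4\eps)}{N_{\rm ent}(\F,\eps)},
\]
where $\F$ ranges over the families of $\nu$-warm $n$-mode states with $N_{\rm ent}(\F,\eps)<\infty$.

\begin{theorem}[Tight crossover for general warm states]\label{th:cross}
For all $n\ge2$, $\nu\ge1$ and $0<\eps\le1/32$,
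\[
c\,e^{cA(n,\nu)}\le\mathsf R_\eps(n,\nu)\le\eps^{-C}e^{CA(n,\nu)}.
\]
In particular, for fixed $\eps$ and $n\to\infty$, the ratio stays bounded if and only if $\nu=\Omega(\sqrt{n\log n})$.
\end{theorem}

The other requirement of~\cite{CMMP26}, agreement with the classical sample complexity, also holds from this temperature on, at fixed accuracy and up to a constant factor in the error.

\begin{corollary}\label{cor:cl}
Let $n\ge2$, $0<\eps\le1/32$ and $\nu\ge\sqrt n/\eps$. Every family $\F$ of $\nu$-warm $n$-mode states satisfies
\[
N_{\rm het}(\F,16\eps)\le\eps^{-C}e^{CA}N_{\rm cl}(\F,\eps),\qquad
N_{\rm cl}(\F,16\eps)\le\eps^{-C}e^{CA}N_{\rm ent}(\F,\eps).
\]
\end{corollary}

\subsection{Discussion}

Table~\ref{tab} compares the two crossovers. Most of the range of $\nu$ in which entanglement helps begins where the Gaussian advantage has ended.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
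\toprule
Photons per mode $\nu$ & All $\nu$-warm Gaussian states~\cite{CMMP26} & Worst $\nu$-warm family\\
\midrule
$1$ & $\Theta(1)$ & $e^{\Theta(n)}$\\
$n^{\gamma}$, $0<\gamma<1/2$ & $\Theta(1)$ & $e^{\Theta(n^{1-2\gamma})}$\\
$\sqrt{n/\log n}$ & $\Theta(1)$ & $n^{\Theta(1)}$\\
$\sqrt n$ & $\Theta(1)$ & $e^{\Theta(\sqrt{\log n})}$\\
$\sqrt{n\log n}$ and above & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{The ratio $N_1(\F,4\eps)/N_{\rm ent}(\F,\eps)$ for a small fixed $\eps$.}\label{tab}
\end{table}

The following picture explains the two terms of $A$. The entropy of a thermal mode is smaller than that of its heterodyne distribution by about $1/(2\nu)$. Over $n$ modes the difference is about $n/(2\nu)$, while the surprisal of the noise fluctuates by $\sqrt n$. The difference therefore amounts to $z\asymp\sqrt n/\nu$ standard deviations. A code can be dense enough to blur under heterodyne noise and yet sparse enough to be resolved quantum mechanically. A single-copy learner must then wait for an unusually quiet copy, which costs a factor $e^{\Theta(z^2)}$.

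With a denser code both learners wait, one for a deviation $z_0$ and the other for $z_0+z$. Their waiting times differ by $e^{\Theta(z_0z+z^2)}$. A quiet copy carries only $\mathrm{poly}(n)$ bits about the state, so such copies matter only while their probability is at least $1/\mathrm{poly}(n)$. This allows $z_0\asymp\sqrt{\log n}$ and gives the second term.

\subsection{Related works}

\paragraph{Learning bosonic states.}
The entangled rate for Gaussian states is due to~\cite{CFG26}. After~\cite{CMMP26}, Rubin~\cite{Rub26a,Rub26b} determined the $k$-copy rates for cold Gaussian states and for intermediate temperatures. In these rates the advantage of entanglement is polynomial, and it disappears at $\nu\ge1$. Coroi and Oh~\cite{CO25} prove exponential separations for a different task, the estimation of characteristic functions. We know of no earlier unbounded advantage for trace-distance learning of warm states, and of no earlier comparison with heterodyne detection that covers all warm families.

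\paragraph{Hiding and locking.}
The closest construction is that of Sabapathy and Winter~\cite{SW21}. They use random coherent-state codes, with a rate between a classical capacity and the Holevo capacity, to obtain two nearly orthogonal states that Wigner-positive measurements cannot distinguish. We borrow this idea. Two such states can always be distinguished by a general measurement on one copy, so hardness against all measurements needs a large family and a further argument. That argument is in the spirit of data locking~\cite{HLSW04}. The gap between the Holevo and heterodyne rates appears as a limit on coherent-state locking and hiding in~\cite{GHK14,LWL16}. Exponential hierarchies in the number of jointly measured copies are known for other tasks in finite dimension~\cite{CCHL21,YLD25,NTGK25}. Theorem~\ref{th:exp} realizes one with warm classical light, and its efficient learner uses only $k+1$ copies in total.

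\paragraph{Techniques.}
The lower bounds use soft covering~\cite{HV93} and the majorization theorem of Giovannetti, Holevo and Mari~\cite{GHM15}, which extends one of Lieb and Solovej~\cite{LS14}. Running a learner on all subsamples and then selecting an output comes from sample compression and robust distribution learning~\cite{ABH20,BBKL23}. We also use the description of a sample by its index in rejection sampling~\cite{HJMR10}, minimum-distance selection~\cite{Yat85,BO21}, and extrapolation in the noise strength~\cite{TBG17}.

\subsection{Outlook}

We determine the exponent only up to a constant factor, and we have not optimized the dependence on $\eps$ or the factor $4$ in the error. Our families are not explicit, and our learners are not computationally efficient. At constant $\nu$ and $k$, the states of Theorem~\ref{th:exp} have $e^{\Theta(n)}$ Gaussian components, so the gap is a power of the number of components. It remains to locate the crossover as a function of that number.

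\section{Technical Summary}

\subsection{Hiding a random code from every measurement}
Each hard state is a uniform mixture of the $\rho_\alpha$ over a random code in a large ball. By majorization, no measurement outcome localizes $\alpha$ better than a heterodyne outcome does. Hence any \emph{fixed} measurement sees almost nothing of a code whose rate exceeds the heterodyne rate. Matrix concentration makes this true for all $k$-copy measurements at once, on average over the family, provided that the family is large enough. Joint decoding from $k+1$ copies works provided that it is small enough. Section~\ref{sec:exp} finds a size that meets both conditions.

\subsection{Rare quiet copies}
In Section~\ref{sec:log} the code is so dense that even the entangled learner can use only a polynomially small fraction of the copies. One extra mode keeps the states far apart, while revealing at most one bit per copy. We bound the information gained by a single-copy measurement, outside a short list of exceptional states, and handle adaptivity by a stopping argument.

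\subsection{Removing one photon of noise}
Samples from the $P$ function are at least as useful as copies of the state. By~\eqref{eq:PWQ}, heterodyne outcomes have one more photon of noise per mode. In Section~\ref{sec:upper} we show that they nevertheless contain exact $P$-function samples at unknown locations with short descriptions. We try all the descriptions and select among the resulting estimates. The expectation values needed for the selection are obtained by adding \emph{more} noise and extrapolating backwards.

\section{Additional notations and preliminaries}\label{sec:pre}

For a POVM $\M$ and a Hermitian trace-class operator $X$, let $\|X\|_\M:=\int|\Tr X\M(\dd y)|\le\|X\|_1$. In finite dimension, a finite measure with positive semidefinite values can be written as $\phi_y\,Q(\dd y)$, where $Q$ is its trace and the $\phi_y$ are density matrices.

\paragraph{Facts about thermal noise.}
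Put
\[
\beta:=\log(1+1/\nu),\qquad h:=n\log(\nu+1),\qquad g:=\frac n{16\nu}.
\]
Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one, and set
\[
H:=\sum_i\xi_i,\qquad T:=\sum_i\beta\lfloor\xi_i/\beta\rfloor,\qquad t_0:=\E T=n\nu\beta .
\]
If $x\sim G_t$, then $|x|^2/t$ has the law of $H$. The variable $\lfloor\xi_i/\beta\rfloor$ has the photon number law of $\tau_\nu$. Thus, for every bounded function $\varphi$ on $[0,1]$,
\begin{equation}\label{eq:surprisal}
\Tr[\rho_\alpha\varphi(\rho_\alpha)]=\E\varphi(e^{-h-T}),\qquad
\int G_{\nu+1}\,\varphi(G_{\nu+1})\,\dd x=\E\varphi(e^{-h-H}).
\end{equation}
In words, the quantum surprisal is the heterodyne surprisal with each mode's energy rounded down to a whole number of photons. Chernoff's bound gives
\begin{equation}\label{eq:gamma}
\Pr(H\le n-x)\le e^{-x^2/2n},\qquad \Pr(H\ge n+x)\le e^{-x^2/4n},\qquad \Pr(H\ge4n)\le e^{-n},
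\end{equation}
where $x\ge0$ in the first inequality and $0\le x\le n$ in the second.

\begin{lemma}\label{le:round}
We have $t_0\le n-4g$ and $\Pr(H-T\le2g)\le e^{-n/32}$. For $0\le x\le n$, we have $\Pr(|T-t_0|>x)\le4e^{-x^2/16n}$.
\end{lemma}
\begin{proof}
The trapezoid rule gives $\beta\le\frac12(\frac1\nu+\frac1{\nu+1})$, so $1-\nu\beta\ge\frac1{2(\nu+1)}\ge\frac1{4\nu}$. Hence $H-T$ has mean at least $4g$. It is a sum of $n$ independent variables in $[0,1/\nu]$, so Hoeffding's inequality gives the second claim. For the third, apply~\eqref{eq:gamma} to $H$ and Hoeffding's inequality to $H-T$, each with deviation $x/2$.
\end{proof}

\begin{lemma}[{\cite[Proposition 4]{GHM15}}]\label{le:GHM}
Let $\chi$ be a continuous convex function on $[0,1]$ with $\chi(0)=0$. Every $n$-mode state $\phi$ satisfies
\[
\int\chi(\Tr\phi\rho_\alpha)\,\dd\alpha\le\int\chi(G_{\nu+1}(\alpha))\,\dd\alpha .
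\]
\end{lemma}
The right side is the value of the left side at the vacuum. The cited statement is for concave functions and is applied here to $-\chi$.

\paragraph{Random code states.}
Fix $\zeta\in(0,1]$. Let $\alpha$ be uniform in the centered ball of radius $R:=10\sqrt{n\nu}/\zeta$. The ball has volume $V=R^{2n}/n!\ge(100\nu)^n\ge e^{h+3n}$. Since $\int\rho_\alpha\dd\alpha=\I$,
\begin{equation}\label{eq:flat}
\bar\rho:=\E\rho_\alpha\le\I/V .
\end{equation}
A \emph{random code state of size $M$} is $\sigma=\frac1M\sum_{j=1}^M\rho_{\alpha_j}$, with independent codewords $\alpha_j$ uniform in the ball. We parametrize the size by a number $u\le n$, requiring
\begin{equation}\label{eq:M}
\tfrac12Ve^{-h-u}\le M\le Ve^{-h-u}.
\end{equation}
In particular $M\ge e^n$. Let $\Pi$ project onto total photon number at most $(R+3\sqrt{n\nu})^2$, and let $D:=\Tr\Pi$.

\begin{lemma}\label{le:cut}
We have $D\le e^{\zeta n}V$. Every mixture $\sigma$ of states $\rho_\alpha$ with $|\alpha|\le R$ satisfies $\|\sigma-\Pi\sigma\Pi\|_1\le3e^{-n/2}$.
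\end{lemma}
\begin{proof}
With $K:=\lfloor(R+3\sqrt{n\nu})^2\rfloor$,
\[
D=\binom{K+n}n\le\frac{(R+4\sqrt{n\nu})^{2n}}{n!}=V(1+0.4\zeta)^{2n}\le e^{\zeta n}V.
\]
By~\eqref{eq:gamma}, a sample $x$ from the $P$ function of $\sigma$ has $|x|\le R+2\sqrt{n\nu}$ except with probability $e^{-n}$. The photon number of $|x\rangle$ is Poisson with mean $|x|^2$. By Chernoff's bound it exceeds $(|x|+b)^2$ with probability at most $e^{-b^2}$. Thus $\Tr(\I-\Pi)\sigma\le2e^{-n}$, and the gentle measurement inequality gives $\|\sigma-\Pi\sigma\Pi\|_1\le2\sqrt{2e^{-n}}$.
\end{proof}
In both applications $\nu$ and $1/\zeta$ are at most polynomial in $n$, so $\log D=O(n\log n)$.

For a code state $\sigma_a$ and a threshold $t$, let $\Pi_a$ project onto the span of all eigenvectors with eigenvalue at least $e^{-h-t}$ of its $M$ components. Its rank is at most $Me^{h+t}$. By~\eqref{eq:surprisal}, \eqref{eq:flat} and~\eqref{eq:M},
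\begin{equation}\label{eq:test}
\Tr\Pi_a\sigma_a\ge p:=\Pr(T\le t),\qquad \Tr\Pi_a\bar\rho\le e^{t-u}.
\end{equation}

\begin{lemma}[Joint decoding]\label{le:decode}
Let $\sigma_1,\dots,\sigma_L$ be independent random code states satisfying~\eqref{eq:M}, and let $1\le r\le m$ be integers. There is a measurement on $m$ copies, depending on the codes, that guesses $a$ from $\sigma_a^{\otimes m}$. Its error probability, averaged over $a$ and over the codes, is at most
\[
2\Pr(\mathrm{Bin}(m,p)<r)+4L\binom mre^{-r(u-t)}+\frac{m^2}M .
\]
\end{lemma}
\begin{proof}
Let $S_a$ project onto the event that at least $r$ of the $m$ copies pass the test $\Pi_a$. These projectors generate a finite-dimensional algebra. By the Hayashi--Nagaoka inequality~\cite[Lemma 2]{HN03}, their square-root measurement $\{E_a\}$ satisfies
\[
\I-E_a\le2(\I-S_a)+4\sum_{b\ne a}S_b .
\]
Expand $\sigma_a^{\otimes m}$ over $m$-tuples of codeword indices, and let $\omega_a$ be the part with distinct indices. Then $0\le\omega_a\le\sigma_a^{\otimes m}$, the remainder has trace at most $m^2/M$, and $\E\omega_a\le\bar\rho^{\otimes m}$. By~\eqref{eq:test}, $\Tr(\I-S_a)\omega_a\le\Pr(\mathrm{Bin}(m,p)<r)$. For $b\ne a$, independence gives $\E\Tr S_b\omega_a\le\E\Tr S_b\bar\rho^{\otimes m}\le\binom mre^{-r(u-t)}$.
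\end{proof}

\paragraph{From one measurement to all measurements.}
\begin{lemma}\label{le:uniform}
Let $X,X_1,\dots,X_L$ be i.i.d.\ Hermitian $D'\times D'$ matrices with $\|X\|_{\rm op}\le\Lambda$ and $\|\E X^2\|_{\rm op}\le v$. Let $\Psi:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz. With the supremum taken over density matrices,
\[
\E\sup_\phi\Big[\frac1L\sum_a\Psi(\Tr\phi X_a)-\E\Psi(\Tr\phi X)\Big]
\le\kappa\Big(3\sqrt{\frac{v\log D'}L}+\frac{\Lambda\log D'}L\Big).
\]
\end{lemma}
\begin{proof}
Let $\epsilon_a$ be independent uniform signs. Symmetrization and the contraction principle~\cite[Lemmas 26.2 and 26.9]{SB14} bound the left side by
\[
\frac2L\E\sup_\phi\sum_a\epsilon_a\Psi(\Tr\phi X_a)\le\frac{2\kappa}L\E\sup_\phi\sum_a\epsilon_a\Tr\phi X_a=\frac{2\kappa}L\E\lambda_{\max}\Big(\sum_a\epsilon_aX_a\Big).
\]
The matrix Bernstein inequality~\cite[Theorem 6.6.1]{Tro15} bounds the last expectation by $\sqrt{2Lv\log D'}+\frac13\Lambda\log D'$.
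\end{proof}

\section{$k$-copy lower bound for warm states}\label{sec:exp}

This section proves Theorem~\ref{th:exp}. Set
\[
w:=\frac g{4(k+1)},\quad s:=\frac{w^2}n,\quad \zeta:=\frac sn,\quad u:=t_0+g,\quad L:=\big\lceil e^{k(g+3w)+2w}\big\rceil .
\]
Let $M$ be a multiple of $k$ satisfying~\eqref{eq:M}, and let $\sigma,\sigma_1,\dots,\sigma_L$ be independent random code states of size $M$. They are $\nu$-warm, with mean photon number at most $\nu+R^2/n=O(k^4\nu^5)$ per mode.

We have $s\asymp n/(k\nu)^2$ and $s\le w\le g/8\le n$. Call a quantity \emph{negligible} if it is at most $Ck^Ce^{-cs}$. The hypothesis of the theorem lets us take $s$ larger than any constant multiple of $\log(k+1)$. Each negligible quantity below is therefore $e^{-\Omega(s)}$ and smaller than any prescribed constant. Also $n$ is large, $k\le\sqrt n$ and $w\ge\sqrt n$.

\subsection{A fixed measurement}

\begin{lemma}\label{le:fixed}
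The quantity $\sup_\M\E\|\sigma^{\otimes k}-\bar\rho^{\otimes k}\|_\M$ is negligible, where $\M$ ranges over all POVMs on $k$ copies.
\end{lemma}
\begin{proof}
First let $\M$ act on one copy, and let $\sigma'$ be a random code state of size $M/k$. Write $\Pi\M(\dd y)\Pi=D\phi_y\,Q(\dd y)$, where $Q$ is a probability measure. By Lemma~\ref{le:cut},
\[
\|\sigma'-\bar\rho\|_\M\le6e^{-n/2}+D\int|\Tr\phi_y(\sigma'-\bar\rho)|\,Q(\dd y).
\]
Fix a state $\phi$, and put $f(\alpha):=\Tr\phi\rho_\alpha$ and $\gamma:=e^{-h-u-g}$. Split $f=\min\{f,\gamma\}+(f-\gamma)_+$. By~\eqref{eq:flat}, the first part has second moment at most $\gamma/V$. By Lemma~\ref{le:GHM} and~\eqref{eq:surprisal}, the second part has mean at most
\[
\frac1V\int(G_{\nu+1}-\gamma)_+\,\dd\alpha\le\frac{\Pr(H<u+g)}V\le\frac{e^{-2g^2/n}}V .
\]
The last step uses $u+g\le n-2g$ and~\eqref{eq:gamma}. Therefore
\[
\E|\Tr\phi(\sigma'-\bar\rho)|\le\sqrt{\frac{k\gamma}{MV}}+\frac{2e^{-2g^2/n}}V\le\frac{\sqrt{2k}\,e^{-g/2}+2e^{-2g^2/n}}V .
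\]
Since $D/V\le e^s$, $g\ge8s$ and $g^2/n\ge64s$, the expectation $\E\|\sigma'-\bar\rho\|_\M$ is negligible, uniformly in $\M$.

Now let $\M$ act on $k$ copies. The state $\sigma^{\otimes k}$ is within $k^2/M$ in trace norm of the uniform mixture over $k$-tuples of distinct codeword indices. By symmetry, that mixture is the average of $\sigma^{(1)}\otimes\dots\otimes\sigma^{(k)}$ over all ordered partitions of the indices into $k$ equal parts, where $\sigma^{(i)}$ is the code state of part $i$. By convexity it suffices to treat one partition. Its $k$ factors are independent. Replace them by $\bar\rho$ one at a time. In each step, the other factors and $\M$ define a one-copy POVM that is independent of the factor being replaced. The one-copy bound thus applies to each of the $k$ steps.
\end{proof}

\subsection{All measurements at once}

We first remove the large eigenvalues of $\sigma$. Put
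\[
\theta:=e^{g+2w}/V,\qquad \tilde\sigma:=\Pi\,\sigma\mathbf 1[\sigma\le\theta]\,\Pi .
\]

\begin{lemma}\label{le:trunc}
We have $0\le\tilde\sigma\le e^{g+3w}\Pi/D$ and $\Tr\tilde\sigma\le1$, and $\E\|\sigma-\tilde\sigma\|_1$ is negligible.
\end{lemma}
\begin{proof}
The first two claims follow from the definition and $D/V\le e^s\le e^w$. The function $\varphi(x)=x/(x+\theta)$ is operator concave and operator monotone, and $\mathbf 1[x>\theta]\le2\varphi(x)$. By Lemma~\ref{le:cut},
\[
\|\sigma-\tilde\sigma\|_1\le3e^{-n/2}+2\Tr\sigma\varphi(\sigma).
\]
Given the first codeword, the expectation of $\sigma$ is at most $\rho_{\alpha_1}/M+\I/V$. Exchangeability, Jensen's inequality and~\eqref{eq:surprisal} give
\[
\E\Tr\sigma\varphi(\sigma)=\E\Tr\rho_{\alpha_1}\varphi(\sigma)\le\E\varphi\Big(\frac{e^{-h-T}}M+\frac1V\Big).
\]
When $T\ge t_0-w$, the argument of $\varphi$ is at most $3e^{g+w}/V$. By Lemma~\ref{le:round}, the last expectation is at most $4e^{-s/16}+3e^{-w}$.
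\end{proof}

\begin{proposition}\label{pr:hide}
The random variable
$\displaystyle\delta:=\sup_\M\frac1L\sum_{a=1}^L\|\sigma_a^{\otimes k}-\bar\rho^{\otimes k}\|_\M$
has negligible expectation.
\end{proposition}
\begin{proof}
Work on the range of $\Pi^{\otimes k}$. Set
\[
\omega_a:=\tilde\sigma_a^{\otimes k},\qquad \bar\omega:=\E\omega_1,\qquad W:=\bar\omega+\Pi^{\otimes k}/D^k,\qquad \Lambda:=e^{k(g+3w)}.
\]
The operator $W$ is deterministic, and $\Tr W\le2$. The matrix $Y_a:=W^{-1/2}\omega_aW^{-1/2}$ satisfies $0\le Y_a\le\Lambda\I$ and $\E Y_a\le\I$. Hence $X_a:=Y_a-\E Y_a$ satisfies $\|X_a\|_{\rm op}\le\Lambda$ and $\E X_a^2\le\E Y_a^2\le\Lambda\I$.

Let $\Delta$ be the supremum in Lemma~\ref{le:uniform} for $\Psi(x)=|x|$. Since
\[
\Lambda\log(D^k)/L\le e^{-2w}k\log D\le e^{-w},
\]
we get $\E\Delta\le4e^{-w/2}$. For any POVM $\M$, write $W^{1/2}\M(\dd y)W^{1/2}=\phi_y\,Q(\dd y)$. The measure $Q$ has mass $\Tr W$, and $\|\omega_a-\bar\omega\|_\M=\int|\Tr\phi_yX_a|\,Q(\dd y)$. Thus, simultaneously for all $\M$,
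\[
\frac1L\sum_a\|\omega_a-\bar\omega\|_\M\le\E\|\omega_1-\bar\omega\|_\M+\Delta\Tr W .
\]

By Lemma~\ref{le:trunc}, $\delta_0:=\E\|\omega_1-\sigma_1^{\otimes k}\|_1\le k\,\E\|\sigma-\tilde\sigma\|_1$ is negligible. By Lemma~\ref{le:fixed}, so is $\delta_1:=\sup_\M\E\|\omega_1-\bar\rho^{\otimes k}\|_\M$. Convexity gives $\|\bar\omega-\bar\rho^{\otimes k}\|_\M\le\delta_1$, and hence $\E\|\omega_1-\bar\omega\|_\M\le2\delta_1$. The triangle inequality now yields $\E\delta\le\delta_0+3\delta_1+8e^{-w/2}$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
\emph{Decoding.} Apply Lemma~\ref{le:decode} with $r=m=k+1$ and $t=t_0+w$. Then $1-p\le4e^{-s/16}$ and $u-t=g-w$. Moreover,
\[
Le^{-(k+1)(g-w)}\le2e^{-g+(4k+3)w}=2e^{-w}.
\]
So the expected average decoding error is negligible.

\emph{Separation.} By~\eqref{eq:test}, $\Tr\Pi_a\sigma_a\ge0.99$. Given code $a$, the number $\Tr\Pi_a\sigma_b$ with $b\ne a$ is an average of $M$ independent variables in $[0,1]$ with mean at most $0.01$. It exceeds $0.02$ with probability at most $e^{-cM}$. Since $M\ge e^n$ and $\log L=O(n^2)$, all pairwise trace distances are at least $0.9$ with probability at least $0.9$.

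By Markov's inequality, we can fix codes that are separated in this way and for which both $\delta$ and the average decoding error are negligible. Let $\F$ consist of the states with decoding error at most $0.01$. It contains at least half of the $L$ states.

\emph{Adaptive lower bound.} A learner for $\F$ with error $0.4$ identifies the state with probability at least $2/3$. If it uses $N$ copies, we may pad it to $N$ rounds of $k$-copy measurements. Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of its record, including its internal randomness, on inputs $\sigma_a$ and $\bar\rho$.

Consider the hybrid experiment that supplies $\bar\rho$ in the first $j$ rounds and $\sigma_a$ afterwards. Hybrids $j-1$ and $j$ differ in total variation by at most $\frac12\E_0\|\sigma_a^{\otimes k}-\bar\rho^{\otimes k}\|_{\M_j}$. Here $\M_j$ is the measurement chosen in round $j$, and its law under $\mathbb P_0$ does not depend on $a$. Hence $\frac1L\sum_a\TV(\mathbb P_a,\mathbb P_0)\le N\delta/2$, and
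\[
\frac13\le\frac1L\sum_{a:\,\sigma_a\in\F}\mathbb P_a(\text{output }a)\le\frac1L+\frac{N\delta}2 .
\]
Since $L\ge6$, this gives $N\ge1/(3\delta)=e^{\Omega(s)}$.
\end{proof}

\section{Single-copy lower bound up to $\sqrt{n\log n}$ photons per mode}\label{sec:log}

\begin{theorem}\label{th:log}
Let $n$ be sufficiently large, let $1\le\nu\le n^{2/3}$, and put $b:=\sqrt{n\log n}/(32\nu)$. There are an integer $m$ and a finite family $\F$ of $\nu$-warm states on $n+1$ modes with the following properties. A joint measurement on $m$ copies identifies every member of $\F$ with probability at least $2/3$, and
\[
N_1(\F,1/8)\ge c\,m\min\{n^{1/6},\,be^b\}.
\]
\end{theorem}

\subsection{The family and its joint decoder}

Set
\[
\lambda:=\tfrac12\sqrt{\log n/n},\qquad y_0:=\frac{n-1}{1+\lambda},\qquad q:=\Pr(H\le y_0),\qquad u:=y_0-g .
\]
Note that $\lambda g=b$. Since $(n-y_0)/\sqrt n\le\frac12\sqrt{\log n}+n^{-1/2}$, the Berry--Esseen theorem gives
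\[
q\ge n^{-1/8-o(1)}-O(n^{-1/2})\ge n^{-1/6}.
\]
The density of $H$ has logarithmic derivative $(n-1)/x-1\ge\lambda$ on $(0,y_0]$. Thus $\Pr(H\le y_0-x)\le qe^{-\lambda x}$ for $x\ge0$. Integrating over $x\ge g$,
\begin{equation}\label{eq:tail}
\E(u-H)_+\le qe^{-b}/\lambda .
\end{equation}

Take $\zeta:=1/n$, so that $D\le eV$. Let $L:=\lceil e^{n^2}\rceil$, and let $\sigma_1,\dots,\sigma_L$ be independent random code states satisfying~\eqref{eq:M}. Apply Lemma~\ref{le:decode} with
\begin{equation}\label{eq:m}
t:=u-g,\qquad r:=\lceil4n^2/g\rceil,\qquad m:=\lceil4r/q\rceil\le\frac{25n^2}{qg}.
\end{equation}
By Lemma~\ref{le:round}, $p\ge q-e^{-n/32}\ge q/2$. So $mp\ge2r$ and $\Pr(\mathrm{Bin}(m,p)<r)\le e^{-r/4}$. Since $g\ge n^{1/3}/16$, we have $\binom mr\le(5e/q)^r\le e^{rg/2}$, and hence $L\binom mre^{-rg}\le Le^{-2n^2}$. Also $m^2/M=o(1)$. The expected average decoding error is therefore $o(1)$.

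The states $\sigma_a$ need not be far apart, so we attach one more mode. Let $J:=20n^2$. The Gilbert--Varshamov bound provides $e^{J/18}\ge L$ binary words of length $J$ with pairwise Hamming distances at least $J/3$. Assign a different word $x^a$ to each $a$. Choose $2J$ points of $\C$ at mutual distances at least $6\sqrt{\nu+1}$, indexed by \emph{labels} in $[J]\times\{0,1\}$. Let $\eta_a$ be $\tau_\nu$ displaced to the point with label $(j,x^a_j)$, averaged over $j\in[J]$.

Heterodyne detection recovers the label except with probability $e^{-9}$. Thus the $\nu$-warm states $\sigma_a\otimes\eta_a$ have pairwise trace distances at least $1/3-2e^{-9}>1/4$.

\subsection{Each measurement is informative about few states}

Let $\M(\dd y)=D\phi_y\,Q(\dd y)$ be a POVM on the range of $\Pi$. The likelihood ratio of $\Pi\sigma_a\Pi$ against $\Pi/D$ is $\ell_a(y):=D\Tr\phi_y\sigma_a$. With $\Psi(x):=x\log(1+x)$, define
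\[
F(\M,a):=\int\Psi(\ell_a(y))\,Q(\dd y),\qquad F_0:=e\big(\log10+\E(u-H)_+\big).
\]
Call $a$ \emph{exceptional for $\M$} if $F(\M,a)>F_*:=F_0+2$.

\begin{lemma}\label{le:exceptional}
With probability $1-o(1)$ over the codes, every POVM has fewer than $L_0:=D^3$ exceptional indices.
\end{lemma}
\begin{proof}
Fix a state $\phi$. For the codewords of $\sigma_1$, put $f_j:=D\Tr\phi\rho_{\alpha_j}$, so that $\E f_j\le D/V\le e$. Exchangeability and Jensen's inequality give
\[
\E\Psi(D\Tr\phi\sigma_1)=\E f_1\log\Big(1+\frac1M\sum_jf_j\Big)\le\E f_1\log(4+f_1/M).
\]
Apply Lemma~\ref{le:GHM} to the nonnegative convex function $\chi(x)=x\log(4+Dx/M)$. By~\eqref{eq:surprisal} and~\eqref{eq:M}, the last expectation is at most
\[
\frac DV\,\E\log\Big(4+\frac DMe^{-h-H}\Big)\le e\,\E\log(4+2e^{1+u-H})\le F_0 .
\]

For a fixed set $S$ of $L_0$ indices, let $Y_S:=\sup_\M L_0^{-1}\sum_{a\in S}F(\M,a)$. Then
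\[
Y_S\le\sup_\phi\frac1{L_0}\sum_{a\in S}\Psi(\Tr\phi X_a),\qquad X_a:=D\,\Pi\sigma_a\Pi .
\]
On $[0,D]$ the function $\Psi$ has Lipschitz constant at most $\kappa:=1+\log(1+D)$, and we extend it to $\mathbb R$ with the same constant. Lemma~\ref{le:uniform} with $\Lambda=D$ and $v=D^2$ gives $\E Y_S\le F_0+1$.

The variable $Y_S$ depends on $L_0M$ independent codewords. Changing one of them changes one $\sigma_a$ by at most $2/M$ in trace norm, and so changes $Y_S$ by at most $2\kappa/(L_0M)$. The bounded differences inequality gives
\[
\Pr(Y_S>F_0+2)\le\exp\big(-L_0M/(2\kappa^2)\big).
\]
There are at most $L^{L_0}$ sets $S$. Since $M\ge e^n$, while $\kappa$ and $\log L$ are polynomial in $n$, with probability $1-o(1)$ every $Y_S$ is at most $F_*$. No POVM can then have $L_0$ exceptional indices.
\end{proof}

\subsection{Adaptive protocols}

\begin{proof}[Proof of Theorem~\ref{th:log}]
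Fix codes that satisfy Lemma~\ref{le:exceptional} and have average decoding error at most $1/6$. Let $\F$ consist of the states $\sigma_a\otimes\eta_a$ with decoding error at most $1/3$. There are at least $L/2$ of them.

A single-copy learner with error $1/8$ identifies $a$ with probability at least $2/3$. Suppose that it uses $N$ copies. We show that $N\ge n^2/(14F_*)$, and for this we may assume $N\le n^2$.

Give the learner all $N$ labels at the start. It can then prepare the extra modes itself, so each round is a POVM on $\sigma_a$. Before each round, test the projector $\Pi$ and abort if the test fails. By Lemma~\ref{le:cut}, this lowers the success probability by at most $3Ne^{-n/2}=o(1)$. Let $\mathbb P_a$ be the law of the record, with the internal randomness drawn at the start. Let $\mathbb P_0$ be its law when the labels are uniform and every copy is $\Pi/D$.

Let $j_a$ be the first round whose chosen POVM has $a$ as an exceptional index, or $N+1$ if there is none. Let $\mathcal E_a$ be the event that $j_a\le N$ or the output is $a$. Put
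\[
Z_a:=\sum_{j<j_a}\log(1+\ell_{a,j}),
\]
where $\ell_{a,j}$ is the likelihood ratio in round $j$, and rounds from an abort onwards contribute zero. Whether $j<j_a$ is decided before the outcome of round $j$ is seen. Each increment thus has conditional mean at most $F_*$ under $\mathbb P_a$. Markov's inequality gives $\mathbb P_a(Z_a>6NF_*)\le1/6$.

The event $\mathcal E_a\cap\{Z_a\le6NF_*\}$ is determined by the record before round $j_a$, and that record contains no abort. On this event the likelihood ratio of that record is at most $2^Ne^{6NF_*}$, where $2^N$ accounts for the labels. So, for every index $a$ retained in $\F$,
\[
\frac13\le\mathbb P_a(\mathcal E_a,\ Z_a\le6NF_*)\le2^Ne^{6NF_*}\,\mathbb P_0(\mathcal E_a).
\]
On any complete record, at most $NL_0+1$ of the events $\mathcal E_a$ occur. Summing over $a$ gives
\[
L/6\le2^Ne^{6NF_*}(NL_0+1).
\]
Since $\log L\ge n^2$ and $\log L_0=O(n\log n)$, we obtain $N\ge n^2/(14F_*)$. Finally, \eqref{eq:tail} and~\eqref{eq:m} give
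\[
\frac Nm\ge\frac{c\,qg}{1+qe^{-b}/\lambda}\ge\frac c2\min\{qg,\,be^b\},
\]
and $qg\ge n^{1/6}/16$.
\end{proof}

\section{Matching upper bound for learning warm states}\label{sec:upper}

In this section $n\ge2$, the state $\rho=\int\rho_\alpha\,\mu(\dd\alpha)$ is unknown, and $P:=\mu*G_\nu$.

\subsection{Estimating any effect from heterodyne data}

\begin{lemma}\label{le:deconv}
Let $0<\eta\le1/2$. For every operator $0\le E\le\I$ there is a real function $f_E$ on $\C^n$ with $\|f_E\|_\infty\le(e^{n/\nu^2}/\eta)^C$ such that
\[
|\E f_E(y)-\Tr E\rho|\le\eta
\]
for every $\nu$-warm state $\rho$, where $y$ is its heterodyne outcome.
\end{lemma}
\begin{proof}
For each $x$, the function $z\mapsto G_{\nu e^z}(x)$ is entire. For $|\mathrm{Im}\,z|<\pi/2$, a Gaussian integral gives $\|G_{\nu e^z}\|_{L^1}=(\cos\mathrm{Im}\,z)^{-n}$. On the circle $|z-\beta|=2\beta$ we have $|\mathrm{Im}\,z|\le2\beta<1.4$. Since $\cos\vartheta\ge e^{-\vartheta^2}$ on $[0,1.4]$, the norm is at most $e^{4n/\nu^2}$ on this circle.

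Let $J:=\lceil12n/\nu^2+3\log(2/\eta)\rceil$. For $0\le j\le J$, define the nodes and Lagrange weights
\[
z_j:=\beta\Big(1+\frac j{4J}\Big),\qquad l_j:=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.
\]
The residue theorem gives
\[
G_\nu-\sum_jl_jG_{\nu e^{z_j}}=\frac1{2\pi \mathrm i}\oint_{|z-\beta|=2\beta}G_{\nu e^z}\prod_{j=0}^J\frac{z_j}{z_j-z}\,\frac{\dd z}z .
\]
On the circle, $|z|\ge\beta$ and $|z-z_j|\ge7\beta/4$, while $z_j\le5\beta/4$. So the left side has $L^1$ norm at most $2(5/7)^{J+1}e^{4n/\nu^2}\le\eta$. Also
\[
\sum_j|l_j|\le\sum_j\frac{(5J)^J}{j!\,(J-j)!}=\frac{(10J)^J}{J!}\le(10e)^J .
\]
Put $v_j:=\nu e^{z_j}-\nu-1\ge0$ and $Q_E(x):=\langle x|E|x\rangle\in[0,1]$. Define $f_E:=\sum_jl_j\,Q_E*G_{v_j}$, where $G_0$ is the point mass at zero. Then $\|f_E\|_\infty\le(10e)^J$, and
\[
\E f_E(y)=\int Q_E\cdot\Big(\mu*\sum_jl_jG_{\nu e^{z_j}}\Big)\dd x,\qquad \Tr E\rho=\int Q_E\cdot(\mu*G_\nu)\,\dd x .
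\]
These two numbers differ by at most $\eta$.
\end{proof}

\subsection{Finding $P$-function samples in heterodyne data}

\begin{lemma}\label{le:list}
For each $N\ge1$, there is a randomized procedure, independent of $\mu$, that takes $O(Ne^{2A})$ heterodyne outcomes and returns a list of at most $e^{CN(1+A)}$ tuples in $(\C^n)^N$. The list can be coupled with $(x_1,\dots,x_N)\sim P^{\otimes N}$ so that it contains this tuple with probability at least $5/6$.
\end{lemma}
\begin{proof}
Let $B:=e^{2A}$ and $\mathcal G:=\{v:G_\nu(v)\le BG_{\nu+1}(v)\}$. For $v\sim G_\nu$, the variable $\log(G_\nu(v)/G_{\nu+1}(v))$ has the law of $n\beta-H/(\nu+1)$. It is at most $2A$ whenever $H\ge n-2\sqrt{n\log n}$. By~\eqref{eq:gamma},
\begin{equation}\label{eq:rare}
\Pr_{v\sim G_\nu}(v\notin\mathcal G)\le n^{-2}.
\end{equation}
We produce samples with noise inside $\mathcal G$ and outside $\mathcal G$ in different ways. The marks and acceptances below belong to the coupling. The procedure does not see them.

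\emph{Noise inside $\mathcal G$.} Consider a sequence of heterodyne outcomes $\alpha+v$, with $\alpha\sim\mu$ and $v\sim G_{\nu+1}$. Mark each with probability $\mathbf 1_{\mathcal G}(v)G_\nu(v)/(BG_{\nu+1}(v))$. The marked outcomes $x_1',x_2',\dots$ are independent. Each has the law of $\alpha+v$, with $\alpha\sim\mu$ and with $v\sim G_\nu$ conditioned on $\mathcal G$. An outcome is marked with probability at least $1/(2B)$. By Markov's inequality, the first $N$ marks fall among the first $N':=\lceil24B\rceil N$ outcomes except with probability $1/12$. The procedure uses only these $N'$ outcomes.

\emph{Noise outside $\mathcal G$.} Take $N$ further outcomes $y_i=\alpha_i+v_i$. For each $i$, the procedure draws independent proposals $z_{i,1},z_{i,2},\dots$ from $G_1(\cdot-y_i)$. Accept a proposal $z$ with probability $e^{-|z-\alpha_i|^2/\nu}$. Let $I_i$ be the index of the first accepted proposal, and $z_i$ its value.

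Given $(\alpha_i,y_i)$, the index $I_i$ is geometric with success probability $\nu^nG_{\nu+1}(v_i)$. It is conditionally independent of $z_i$, which has density
\[
\frac{G_\nu(z-\alpha_i)\,G_1(z-y_i)}{G_{\nu+1}(y_i-\alpha_i)} .
\]
Averaging over $y_i$ shows that $z_i-\alpha_i\sim G_\nu$, independently of $\alpha_i$.

Let $S:=\{i:z_i-\alpha_i\notin\mathcal G\}$. Set $x_i:=z_i$ for $i\in S$ and $x_i:=x_i'$ otherwise. Then $x_1,\dots,x_N$ are independent with law exactly $P$.

\emph{Counting.} Jensen's inequality gives
\[
\E[\log I_i\mid\alpha_i,y_i,z_i]\le n\beta+|v_i|^2/(\nu+1).
\]
The right side has the law of $n\beta+H$, whose $L^2$ norm is at most $3n$. By~\eqref{eq:rare} and the Cauchy--Schwarz inequality, $\E\sum_{i\in S}\log I_i\le3N$. Hence $\prod_{i\in S}I_i\le e^{36N}$ except with probability $1/12$.

The procedure lists one tuple for every choice of $N$ marked positions among $N'$, of the set $S$, and of indices $(I_i)_{i\in S}$ with product at most $e^{36N}$. This requires only finitely many proposals. The number of choices is at most
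\[
\binom{N'}N\,e^{72N}\Big(1+\sum_{I\ge1}I^{-2}\Big)^N\le\big(e^{74}\lceil24B\rceil\big)^N .\qedhere
\]
\end{proof}

\subsection{Heterodyne tomography and sample complexity}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $N:=N_{\rm ent}(\F,\eps)$, which we may assume finite. Given $x_1,\dots,x_N$, one can sample the output of the entangled learner on the known state $|x_1\rangle\otimes\dots\otimes|x_N\rangle$ without using any copies of $\rho$. For independent $x_i\sim P$, this input averages to $\rho^{\otimes N}$. We thus have a classical algorithm that learns $\F$ to error $\eps$ from $N$ samples of $P$. The rest of the proof uses only this algorithm.

Run it independently on every tuple in the list of Lemma~\ref{le:list}. With probability at least $2/3-1/6=1/2$, some output is within $\eps$ of $\rho$. Three independent repetitions raise this probability to $7/8$. They produce candidates $\hat\rho_a$, whose number is at most $3e^{CN(1+A)}$.

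Let $E_{bb'}$ project onto the positive part of $\hat\rho_b-\hat\rho_{b'}$. Apply Lemma~\ref{le:deconv} with $\eta=\eps/4$, and let $\hat e_{bb'}$ be the average of $f_{E_{bb'}}$ over fresh heterodyne outcomes. By Hoeffding's inequality and a union bound, $\eps^{-C}e^{Cn/\nu^2}N(1+A)$ outcomes ensure, with probability at least $7/8$, that
\[
|\hat e_{bb'}-\Tr E_{bb'}\rho|\le\eps/2\qquad\text{for all }b,b'.
\]
Output a candidate $\hat\rho_a$ that minimizes the score $\max_{b,b'}|\Tr E_{bb'}\hat\rho_a-\hat e_{bb'}|$. A candidate $\hat\rho_{a_*}$ within $\eps$ of $\rho$ has score at most $3\eps/2$, and so does the output. Thus
\[
\tfrac12\|\hat\rho_a-\hat\rho_{a_*}\|_1=\Tr E_{aa_*}(\hat\rho_a-\hat\rho_{a_*})\le3\eps .
\]
The output is within $4\eps$ of $\rho$ with probability at least $3/4$. The total number of copies is at most $\eps^{-C}e^{CA}N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cl}]
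The relative entropy of $G_{\nu+1}$ with respect to $G_\nu$ is $n(1/\nu-\beta)\le n/(2\nu^2)$. Pinsker's inequality gives $\TV(G_\nu,G_{\nu+1})\le\eps/2$.

Take two $\nu$-warm states. By data processing, their trace distance and the total variation distance of their Wigner functions both lie between the distance of their heterodyne distributions and the distance of their $P$ functions. By~\eqref{eq:PWQ}, the last two differ by at most $\eps$, and hence so do the first two.

An estimate with error $\eps'$ in either of the first two distances can be replaced by a nearly closest member of $\F$, which has error at most $2\eps'+\eps$. Its error in the other distance is at most $2\eps'+2\eps$.

Adding Gaussian noise turns $P$ samples into Wigner samples. A classical learner with error $\eps$ therefore gives a $P$-sample learner with trace-distance error $4\eps$. The preceding proof turns it into a heterodyne learner with error $16\eps$. In the other direction, adding noise turns Wigner samples into heterodyne outcomes. The learner of Theorem~\ref{th:upper} thus gives a classical learner with error $10\eps$.
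\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cross}]
The upper bound follows from Theorem~\ref{th:upper} and $N_1\le N_{\rm het}$. A one-state family gives $\mathsf R_\eps\ge1$. For the lower bound we may therefore assume that $A$, and with it $n$, exceeds a large constant. Recall that $4\eps\le1/8$.

If $\nu\le\sqrt{n/\log n}$, then $n/\nu^2\ge A/2$. Theorem~\ref{th:exp} with $k=1$ gives $\mathsf R_\eps\ge\frac12e^{cA/2}$.

Otherwise $A\le2\sqrt{n\log n}/\nu\le2\log n$. Since $A\ge2$, we have $\nu\le\sqrt{n\log n}\le(n-1)^{2/3}$. Apply Theorem~\ref{th:log} with $n-1$ in place of $n$. Then $b\ge A/128\ge1$ and $(n-1)^{1/6}\ge e^{A/128}$, so $\mathsf R_\eps\ge c\,e^{A/128}$.

Finally, $A(n,\nu)$ stays bounded exactly when $\nu=\Omega(\sqrt{n\log n})$.
\end{proof}

\end{document}
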